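# Speed Ratio Three Is the Sharp Threshold for Turning Goal-Visible Pursuit Winning into Capture among Polygonal Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a faster pursuer that keeps an evader out of a convex goal among polygonal obstacles can also capture it. We consider the states covered by the close-to-goal winning conditions of Yan, Mi, Duan, Chen and Ji, under non-anticipative pursuit strategies. First, speed ratio $\alpha\ge3$ guarantees capture from all these states, whatever the obstacles are. Second, for every $\alpha<3$, one rectangular obstacle can create a stalemate at such a state: the evader is kept out forever, but no pursuit strategy captures it. Third, for point capture with one convex obstacle in a convex game region, the critical ratio is exactly $1+\Pi/A$. Here $\Pi$ is the perimeter of the obstacle and $A$ is the length of the shortest path from the goal around the obstacle back to the goal. Finally, let $N$ equally fast evaders start at rapidly increasing distances and project to the pursuer's position in the goal. One pursuer captures all of them if $\alpha\ge3$, while for $\alpha<3$ there are obstacles with which it can guarantee to defeat only one.

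## I. Introduction

*Problem motivation and description:* Yan, Mi, Duan, Chen and Ji [1] constructed pursuit winning regions for reach-avoid games with polygonal obstacles and combined them into the multiplayer onsite and close-to-goal (MOCG) strategy. Their notion of winning allows two outcomes: the evader is captured, or it is delayed forever. Their close-to-goal theorems do not say which outcome can be enforced. The difference matters, because a capture releases the pursuer for another task and the MOCG loop stops only when no evader is left. We determine how far these guarantees can be strengthened to capture.

*Literature review:* Multiplayer reach-avoid games are commonly solved by matching the outcomes of small subgames [2], [3]. Without obstacles, a faster pursuer captures the evader within the closure of its initial dominance region [4], [5], so delay and capture are possible from the same states. Zhao and Ji [6] characterize the winning coalitions in this case. Dominance regions among obstacles were constructed in [7], and Huang *et al.* [5] showed that a non-anticipative pursuer may fail to confine the evader to them. In the states studied here the goal can be protected, and only capture is in question.

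Guarding a set by tracking a projection of the evader is standard in games with equal speeds [8], [9]. The closest precedent for our exact formula is due to Ames *et al.* [10]. In a turn-based game with unit steps, one obstacle and no goal, they proved that one pursuer wins exactly when the obstacle's convex hull has perimeter at most two. Our evasion strategy adapts their antipodal evader to a faster pursuer. Guarding without a capture requirement is studied on graphs in [11], and critical speed ratios for escaping a polygon in [12]. Nonpositive curvature was applied to pursuit in [13]. To our knowledge, the speed needed to capture while protecting a convex goal among obstacles has not been determined.

*Contributions:* Call a state *certified* if it satisfies a close-to-goal winning condition of [1].

1. From every certified state, a pursuer with $\alpha\ge3$ can force capture (Theorem 1). For general winning states and point capture, no speed ratio suffices (Theorem 3).
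2. For small capture radii, every free-standing obstacle creates a certified stalemate below an explicit ratio greater than one (Theorem 2). One rectangle shows that the constant 3 is optimal (Corollary 1).
3. For point capture with one convex obstacle in a convex game region, the critical ratio is $1+\Pi/A$ (Theorem 4).
4. The threshold 3 persists for matched teams (Theorem 5). For staggered evaders, it decides whether one pursuer can always defeat all of them or may be held to the initial MOCG bound of one (Theorem 6).

*Paper organization:* Section II states the problem. Sections III and IV give the general upper and lower bounds, and Section V the exact formula. Section VI treats multiplayer games, Section VII gives examples, and Section VIII concludes.

*Notation:* The Euclidean norm is $|\cdot|$. For a compact convex set $C$, the nearest-point map $\pi_C$ is 1-Lipschitz. The following symbols are used throughout.

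| Symbol | Description |
|---|---|
| $\Omega,\ G,\ X$ | game region, goal, free space |
| $d$ | Euclidean shortest path (ESP) distance in $X$ |
| $h(x)=d(x,G)$ | ESP distance to the goal |
| $\pi=\pi_G$ | projection onto the goal |
| $\delta(x)$ | Euclidean distance from $x$ to the goal |

## II. Problem Statement

### A. Reach-avoid games with polygonal obstacles

The game region $\Omega$ is a closed simple polygon, and the goal $G\subset\Omega$ is a closed convex polygon. The obstacles are finitely many open simple polygons whose closures are pairwise disjoint, miss $G$ and lie in the interior of $\Omega$. Removing them from $\Omega$ gives $X$.

The players follow Lipschitz paths in $X$. In a subgame, we normalize the maximum speed of the evader $E$ to one. A pursuer $P$ has maximum speed $\alpha>1$ and capture radius $r\ge0$. Capture occurs when $|P-E|\le r$ and the segment $PE$ lies in $X$. The evader *enters* if it reaches $G$ strictly before capture, so ties favor the pursuer, as in [6].

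Pursuit strategies are non-anticipative, as in [5], [6]: the pursuers' paths up to time $t$ depend only on the evaders' paths up to time $t$. Our impossibility results therefore cover all well-posed state feedback laws, the class used in [1]. Our evaders react with a positive delay, so their play against any pursuit strategy is well defined.

### B. Certified states

A point $x$ is *goal-visible* if $\operatorname{conv}(G\cup\{x\})\subset X$.

**Definition 1 (Certified state).** A state of a coalition against an evader $E\notin G$ is *certified* in either of the following cases.

1. All members are goal-visible, and
$$\text{for every }x\in G\text{, some member }i\text{ has }\ |x-P_i|-r_i\le\alpha_i|x-E|.\tag{1}$$
2. The coalition is one pursuer, which can follow a fixed path to a goal-visible point so that, whatever the evader does, it does not enter meanwhile and (1) holds on arrival.

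These cases cover Theorems 2 and 4 of [1], with the safe distances there read as signed distances.

A *shadow state* is a state with $P=\pi(E)$ and $E\notin G$. It is certified, since $|x-\pi(E)|\le|x-E|$ for $x\in G$. From it, the pursuer prevents entry forever by maintaining $P=\pi(E)$, which needs only speed one.

### C. Problems of interest

**Definition 2 (Critical ratio).** The pursuer *forces capture* if it has a strategy under which every evader path is captured in finite time without entering. The *critical ratio* $\alpha^\star$ of an environment is the infimum of the $\alpha>1$ for which a pursuer with $r=0$ forces capture from every shadow state.

A *stalemate* is a state from which the pursuer can prevent entry but cannot force capture. We seek the largest possible value of $\alpha^\star$, its dependence on the obstacles, and its effect on multiplayer guarantees.

## III. Capture at Speed Ratio Three

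### A. Three pursuit maneuvers

A geodesic space is CAT(0) if distances between points on a geodesic triangle are at most those on the Euclidean triangle with the same side lengths. Convex planar sets, simple polygons and universal covers of polygonal domains, with their path metrics, are CAT(0) [14, Chs. II.4, II.5]. In such a space, geodesics are unique and the distance between two constant-speed geodesics is convex [14, Prop. II.2.2].

**Lemma 1 (Slow interpolation).** Let $a,b$ be $\beta$-Lipschitz paths on $[0,T]$ in a CAT(0) space, at distance at most $M$ at all times. The point at fraction $t/T$ of the geodesic from $a(t)$ to $b(t)$ moves with speed at most $\beta+M/T$.

*Proof.* For a fixed fraction, the point moves with speed at most $\beta$, by convexity. Changing the fraction by $|t-t'|/T$ moves it by at most $M|t-t'|/T$. ∎

Thus a pursuer with $\alpha>\beta$ can pass from tracking $a$ to tracking $b$ in bounded time. Whenever $a(t)=b(t)$, it is at that common point.

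**Lemma 2 (Trail chase).** Let $V$ be an observed point that moves in $X$ with speed at most one. The pursuer can meet $V$ by time $d(P(0),V(0))/(\alpha-1)$. In particular, if
$$d(P(0),V(0))\le(\alpha-1)\,h(V(0)),\tag{2}$$
it meets $V$ no later than the first visit of $V$ to $G$.

*Proof.* Put $\ell=d(P(0),V(0))$. The pursuer runs along an ESP to $V(0)$ and then plays $P(t)=V(\alpha t-\ell)$. This uses only past positions until $t=\ell/(\alpha-1)$, when $P=V$. The point $V$ cannot reach $G$ before time $h(V(0))$. ∎

The third maneuver projects a classical obstacle-free strategy, parallel pursuit with a resolving function [15], onto a convex goal-covering polygon of [1].

**Lemma 3 (Reaching the shadow).** From a certified state, the coalition can prevent entry and ensure that, after a bounded time, either the evader has been captured or every member is at $\pi(E)$.

*Proof.* We may assume case 1 of Definition 1. Fix a member and omit its index. We define an auxiliary point $Q$ that starts at $P(0)$ and ignores the obstacles. Put $w=P(0)-E(0)$.

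If $|w|\le r$, set $t_1=0$. Otherwise put $\mu=|w|^2-r^2>0$. With $v=\dot E(t)$, let $\lambda$ be the positive root of $|v-\lambda w|=\alpha+\lambda r$, that is, of
$$\mu\lambda^2-2\lambda(v\cdot w+\alpha r)=\alpha^2-|v|^2.\tag{3}$$
Set $\dot Q=\alpha n$, where $n=(v-\lambda w)/(\alpha+\lambda r)$, and let $\Lambda(t)=\int_0^t\lambda$. Since $\lambda\ge(\alpha-1)/(|w|-r)$, we have $\Lambda(t_1)=1$ at a bounded time $t_1$. Integrating $\dot Q-\dot E=-\lambda w-\lambda rn$ gives $|Q(t_1)-E(t_1)|\le r$.

Let $0<t<t_1$ and $y=E(t)-E(0)$. Divide (3) by $\lambda$, integrate, and use $\int_0^t1/\lambda\ge t^2/\Lambda$. Since $\Lambda<1$ and $|y|\le t$,
$$\mu>\mu\Lambda\ge2y\cdot w+2\alpha r|y|+(\alpha^2-1)|y|^2 .$$
This says $|y-w|>r+\alpha|y|$. Hence, before $t_1$, the point $x=E(t)$ violates this member's initial inequality in (1).

After $t_1$, let $Q-E$ shrink radially to zero at rate $\alpha-1$. The real pursuer plays $P=\pi_C(Q)$, where $C=\operatorname{conv}(G\cup\{P(0)\})\subset X$. Once $Q=E$, it interpolates in $C$ from $\pi_C(E)$ to $\pi(E)$.

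Suppose $E(t)\in G$. By (1), some member has $t\ge t_1$. For this member $|P-E|\le r$, and both points lie in $C$. Thus the evader is captured. ∎

### B. Capture from certified states

**Theorem 1 (Guaranteed capture).** Let $r\ge0$. If $\alpha\ge3$ or $\alpha>\alpha^\star$, one pursuer forces capture from every certified state. In particular $\alpha^\star\le3$. If there are no obstacles, then $\alpha^\star=1$.

*Proof.* By Lemma 3, it suffices to consider shadow states. This settles the case $\alpha>\alpha^\star$.

Let $x\in G$ satisfy $d(E,x)=h(E)$. Then
$$d(\pi(E),E)\le|\pi(E)-x|+d(x,E)\le2h(E).$$
For $\alpha\ge3$, Lemma 2 gives capture within time $h(E)$ and without entry.

Without obstacles, $X$ is CAT(0). For every $\alpha>1$, the pursuer can interpolate from $\pi(E)$ to $E$. These two points coincide whenever $E\in G$, so the evader does not enter. ∎

## IV. Stalemates

### A. Arches around an obstacle

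Fix an obstacle $O$ and a point $o\in O$. Other obstacles may be present. We record winding around $O$ in the covering space
$$Y=\{(x,\varphi): x\in X,\ \varphi\text{ is an argument of }x-o\}.$$
Let $p(x,\varphi)=x$ and $\tau(x,\varphi)=(x,\varphi+2\pi)$, and let $D$ be the path metric of $Y$. Since $G$ is convex and misses $o$, its preimage consists of disjoint copies $G_j=\tau^jG_0$, $j\in\mathbb Z$.

**Definition 3 (Arch).** An *arch* is a path in $Y$ from $G_0$ to $G_1$, or its projection. Put
$$A=D(G_0,G_1),\qquad B=\min_{j\ge2}D(G_0,G_j).$$

The minimum exists because $o$ has positive distance from $X$, so $D(G_0,G_j)\to\infty$. Shortest paths in $Y$ are polygonal and bend only at reflex vertices of $X$.

**Lemma 4 (Cost of a second turn).** Always $B>A$. If $\Omega$ is convex and $O$ is convex and the only obstacle, then $B\ge A+\Pi$ and $2A\ge\Pi$, where $\Pi$ is the perimeter of $O$.

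*Proof.* Let $\eta$ be a path of length $B$ from $G_0$ to $G_j$, with $j\ge2$. If an interior point of $\eta$ lies in some $G_i$, both resulting subpaths are shorter than $B$. Then $i=1$ and $j=2$, so $B\ge2A$.

Otherwise, close $p\eta$ by a chord in $G$. The resulting curve has winding number $j\ge2$ and is therefore not simple. The chord meets $p\eta$ only at its ends, so $p\eta$ contains a proper simple subloop. This loop has winding number $0$ or $\pm1$. Deleting it gives a shorter path from $G_0$ to some $G_{j'}$ with $j'\ge1$. Minimality forces $j'=1$, so $B>A$.

In the convex case, every closed curve in $X$ that winds around $O$ has length at least $\Pi$, because $\pi_{\overline O}$ maps it onto $\partial O$. Closing a shortest arch by its chord gives $2A\ge\Pi$.

Put $K=\operatorname{conv}(G\cup\overline O)$. Some vertex $q$ of $K$ is a vertex of $O$, and the ray from $o$ through $q$ meets $K\setminus O$ only at $q$. The path $p\eta$ lies in $K$, since its ends and bends do. As $j\ge2$, the path $\eta$ visits some lift $\tilde q$ of $q$ and later $\tau\tilde q$. Deleting the part between these visits shows
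$$D(G_0,G_j)\ge D(G_0,G_{j-1})+\Pi\ge A+\Pi.\qquad∎$$

### B. Mirror evasion strategy

The evader will slide along an arch, copying the pursuer's progress around the obstacle at scale $1/\alpha$. The arch ends before the pursuer can catch up from either side.

Let $\gamma:[0,\ell]\to Y$ be a unit-speed arch, and suppose $\alpha\ell<L\le B$. Define
$$c=\frac{L-\alpha\ell}{2\alpha},\qquad S=\{\tau^k\gamma(0):k\le0\},\qquad g(y)=\frac{D(y,S)}{\alpha}-c.$$
For $k\le0$ we have $D(\tau^k\gamma(u),S)\le u$. For $k\ge1$ the point $\tau^k\gamma(\ell)$ lies in $G_{k+1}$, so $D(\tau^k\gamma(u),S)\ge L-\ell+u$. Since $\alpha>1$, it follows for all $u\in[0,\ell]$ that
$$g(\tau^k\gamma(u))\le u-c\quad(k\le0),\qquad g(\tau^k\gamma(u))\ge u+c\quad(k\ge1).\tag{4}$$

**Lemma 5 (Mirror strategy).** Suppose $E(0)=p\gamma(u_0)$ with $0<u_0<\ell$, and $P(0)$ has a lift $y_0$ with $|g(y_0)-u_0|\le c/4$. The evader has a strategy on the arch under which, up to and including any arrival at $G$,
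$$d(P,E)\ge\frac{L-\alpha\ell}{4},\qquad |P-p\gamma(0)|\le L.\tag{5}$$

*Proof.* Lift the pursuer's path to $y(t)$, with $y(t)=y_0$ for $t\le0$. Until it reaches $G$, the evader plays $E(t)=p\gamma(u(t))$, where
$$u(t)=u_0+g(y(t-c/4))-g(y_0).$$
The function $g\circ y$ is 1-Lipschitz. Hence this motion is admissible and $|g(y(t))-u(t)|\le c/2$.

By (4), the values of $g$ at $y(t)$ and at any lift of $E(t)$ differ by at least $c/2$. Since $g$ is $(1/\alpha)$-Lipschitz, $d(P,E)\ge\alpha c/2$, which is the first bound. Also $g(y(t))\le\ell+c/2$, so $D(y(t),S)\le\alpha(\ell+3c/2)\le L$, which gives the second. ∎

**Theorem 2 (Every obstacle creates a stalemate).** If $1<\alpha<B/A$ and $0\le r<(B-\alpha A)/4$, some shadow state is a stalemate. Consequently $\alpha^\star\ge B/A>1$, and $\alpha^\star=1$ holds exactly when there are no obstacles.

*Proof.* Take a shortest arch and $L=B$. Let $y_u\in G_1$ be the lift of $\pi(p\gamma(u))$. Its values at $u=0$ and $u=A$ are $\tau\gamma(0)$ and $\gamma(A)$. By (4), $g(y_u)-u$ is positive at $0$ and negative at $A$, so it vanishes at some $u_0\in(0,A)$.

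Apply Lemma 5 with $E=p\gamma(u_0)$ and $P=\pi(E)$. The first bound in (5) shows that $E\notin G$ initially. It also excludes capture, which would require $d(P,E)\le r$. The last assertion follows from Lemma 4 and Theorem 1. ∎

**Corollary 1 (Three is optimal).** Let $1<\alpha<3$ and $\varepsilon=(3-\alpha)/32$. Let $\Omega$ be convex, let $G\subset\{x_2\le0\}$ contain $[-w,w]\times\{0\}$, and let the only obstacle be
$$O_w=(-w,w)\times(\varepsilon w,2\varepsilon w).$$
From the shadow state $P=(0,0)$, $E=(0,2\varepsilon w)$, the evader can ensure
$$d(P,E)\ge(3-\alpha)w/4,\qquad |P|\le7w\tag{6}$$
up to and including any arrival at $G$. This state is a stalemate for every $r<(3-\alpha)w/4$.

*Proof.* Use the arch with vertices $(w,0)$, $(w,2\varepsilon w)$, $(-w,2\varepsilon w)$, $(-w,0)$. Its length is $\ell=(2+4\varepsilon)w$. Lemma 4 gives $B\ge3\Pi/2\ge6w$. Take $L=6w$, so that $L-\alpha\ell\ge(3-\alpha)w$.

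Let $y_0\in G_1$ lift the origin. It is within $w+\ell$ of both $\gamma(0)$ and $G_2$, while $D(S,G_2)\ge6w$. Hence $|D(y_0,S)-3w|\le4\varepsilon w$, and
$$|g(y_0)-\ell/2|\le4\varepsilon w/\alpha\le c/4.$$
Lemma 5 with $u_0=\ell/2$ gives (6). ∎

### C. Stalemates outside the certified states

Theorem 1 does not extend to all winning states.

**Theorem 3 (Stalemate at high speed).** For every $\alpha\ge3$ and $r=0$, there is a stalemate in an environment with two rectangular obstacles.

*Proof.* Put $a=\alpha-3/2$ and take $0<\varepsilon<1/(6\alpha+6)$. Let $\Omega=[-3,3]\times[-1,\alpha]$ and $G=[-3,3]\times[-1,0]$. The obstacles are $(-1,1)\times(\varepsilon,2\varepsilon)$ and $(-1,1)\times(3\varepsilon,a)$. Start with $E=(0,2\varepsilon)$ and $P=(0,a)$.

Let $\Gamma:[-1,1]\to X$ run through $(-1,0)$, $(-1,a)$, $(1,a)$, $(1,0)$ at constant speed $a+1<\alpha$. The pursuer plays $\Gamma(x_1)$ when $E=(x_1,x_2)$ is in the corridor $[-1,1]\times[2\varepsilon,3\varepsilon]$, and plays $\pi(E)$ elsewhere. The two rules agree at the ends of the corridor, so this strategy is admissible and prevents entry.

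For the evader, let $R=\{0\}\times[a,\alpha]$ and $\psi(x)=\operatorname{sign}(x_1)\,d(x,R)$. Parametrize the three-segment arch over the lower obstacle by signed arclength $u$ from $E(0)$, positive to the right. The evader plays $u(t)=-\psi(P(t-\varepsilon))/\alpha$, with $P$ constant for negative times, until $|u|=1+2\varepsilon$.

Until then $d(P,R)\le\alpha(1+3\varepsilon)$. Free points with $x_1=0$ outside $R$ have the larger distance $d(\cdot,R)\ge2+a-3\varepsilon$, so the pursuer never reaches them. Thus $\psi(P(t))$ is $\alpha$-Lipschitz, and $|u+\psi(P)/\alpha|\le\varepsilon$. At a capture, $u$ and $\psi(P)$ would have the same sign, with $|\psi(P)|\ge1$. This contradicts $\varepsilon<1/\alpha$. ∎

## V. Exact Critical Ratio: One Convex Obstacle

In this section $\Omega$ is convex and there is one convex obstacle $O$. Then $Y$ is the universal cover of $X$ and is a complete CAT(0) space. We show that the pursuer can reach a position satisfying (2), for a suitable projection of the evader, without exposing the goal.

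### A. A supporting line at the farthest boundary point

Let $s$ maximize $h$ on $\partial O$, and put
$$m=h(s),\qquad \kappa=\frac{\Pi}{2m},\qquad \beta=1+\kappa,\qquad K=\operatorname{conv}(G\cup\overline O).$$
The closed bounded sets $\{y:D(y,G_j)\le m\}$ form a locally finite cover of the connected unbounded curve $p^{-1}(\partial O)$. Two of them must meet, so $A\le2m$ by Lemma 4. Therefore
$$\beta\le1+\Pi/A.\tag{7}$$
Moreover $\delta\le m$ on $K$, because $\delta$ is convex, vanishes on $G$ and is at most $h$ on $\partial O$.

**Lemma 6 (Supporting line).** There are Cartesian coordinates with origin $s$ and $\overline O\subset\{x_2\le0\}$ such that, with
$$U=K\cap\{x_2\ge0\},\qquad I=U\cap\{x_1=0\},\qquad W=U\cap(\{x_2=0\}\cup G),$$
we have
$$\Pi/2+|x|-\kappa h(x)\le\beta|x-e|\qquad(x\in W,\ e\in I).\tag{8}$$

*Proof.* For any supporting line and any $x\in U$ with $x_2=0$, we have $h(x)\ge m-|x|$. The left side of (8) is then at most $\beta|x|\le\beta|x-e|$. If $s\in\partial K$, choose a line supporting $K$, and nothing remains to be proved.

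Suppose $s\in\operatorname{int}K$, and choose any line supporting $\overline O$ at $s$. Then $G$ has a point $a$ with $a_2>0$. Also $\delta(s)<m$, since $\delta$ increases strictly along the ray from $\pi(s)$ through $s$, and this ray continues in $K$. Thus the segment from $s$ to $\pi(s)$ crosses $O$, so $\pi(s)$ lies below the line. By convexity, $G$ contains a point $(\xi,0)$. Reflect the first coordinate if necessary so that $\xi>0$.

For $y\in\partial O$, let $n(y)$ be the unit vector from $y$ towards $\pi(y)$. It satisfies
$$n(y)\cdot(x-y)\ge\delta(y)>0\qquad(x\in G).\tag{9}$$
Write $n_\theta=(\cos\theta,-\sin\theta)$. Taking $x=(\xi,0)$ in (9) shows that $n(s)=n_\nu$ for some $\nu\in(0,\pi/2)$. Taking $x=a$ shows that $n(y)$ never equals $n_{\pi/2}$.

Now roll the supporting line clockwise, starting with contact point $y=s$ and direction $n_0$. The contact point advances along the edges, and the angle $\theta$ of the direction $n_\theta$ increases continuously at the vertices. The continuous angle of $n(y)$ starts at $\nu>0$ and stays below $\pi/2$. Hence $n(y)=n_\theta$ at some moment with $0\le\theta<\pi/2$.

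Let $\ell\le\Pi$ be the boundary length traversed by then. The segment from $y$ to $\pi(y)$ lies on the supporting line and avoids $O$, so $\ell+\delta(y)\ge m$. Also $n_\theta\cdot y\ge\ell\cos\theta$. Put $\sigma=n_\theta\cdot y+\delta(y)$. With (9), these bounds give
$$n_\theta\cdot x\ge\sigma\ \ (x\in G),\qquad \sigma\ge m\cos\theta,\qquad \sigma\ge m-\Pi(1-\cos\theta).\tag{10}$$
Since $\sigma\le\delta(s)<m$, we have $\theta>0$.

Let $e=(0,t)\in I$. Then $m\ge\delta(e)\ge\sigma+t\sin\theta$, so
$$t\le\Pi\tan(\theta/2)\le\kappa m\tan\theta.$$
Let $x\in G\cap U$. By (10), $x_1\ge m+x_2\tan\theta$, and in particular $|x|\ge m$. Therefore
$$|x|-|x-e|\le\frac{e\cdot x}{|x|}\le\kappa x_2\tan\theta .$$
Combining these estimates,
$$\Pi/2+|x|\le\kappa(m+x_2\tan\theta)+|x-e|\le\kappa x_1+|x-e|\le\beta|x-e|.\qquad∎$$

### B. A Lipschitz guard map

Taking $x=e$ in (8) shows that $I$ misses $G$. Cut the plane along the segment $os$ and the ray $\{0\}\times[0,\infty)$. A continuous branch of the argument lifts the rest of $X$ to $Y$. Call this lift $\iota$.

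Let $s^+$ and $s^-$ be the limits of $\iota$ at $s$ from the right and left of the cut. Let $z$ be the $\iota$-lift of the point halfway around $\partial O$ from $s$. The two boundary arcs from this point to $s$ give $D(z,s^\pm)\le\Pi/2$.

Define $F:Y\to Y$ by moving $y$ along the geodesic towards $z$ by the distance $\kappa h(py)$, stopping if $z$ is reached. Then $F$ fixes every lift of $G$, $F(s^\pm)=z$, and
$$D(F(y),y)\le\kappa h(py).\tag{11}$$

The map $F$ is $\beta$-Lipschitz. Indeed, in the plane, moving towards the origin by a fixed distance is the map $\mathrm{id}-\pi_C$ for a disk $C$, which is 1-Lipschitz. Triangle comparison gives the same bound in $Y$. Letting the distance vary as $\kappa h(py)$ adds at most $\kappa$ to the Lipschitz constant.

The map $F\circ\iota$ may jump across $I$. We repair it with the theorem of Lang and Schroeder [16]: *a $\beta$-Lipschitz map from a subset of $\mathbb R^2$ to a complete CAT(0) space extends to a $\beta$-Lipschitz map on $\mathbb R^2$.*

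Put $Z=K\setminus O$ and $U^\pm=U\cap\{\pm x_1\ge0\}$. The convex set $U\subset X$ has isometric lifts $j^\pm$ with $j^\pm(s)=s^\pm$. The lift $j^\pm$ agrees with $\iota$ on $U^\pm\setminus I$.

**Lemma 7 (Guard map).** There are $\beta$-Lipschitz maps $f^\pm:U\to Y$ equal to $F\circ j^\pm$ on $W$ and to $z$ on $I$. The rules
$$f=f^\pm\ \text{ on }U^\pm,\qquad f=F\circ\iota\ \text{ on }(Z\cap\{x_2\le0\})\setminus\{s\}$$
define a map $f:Z\to Y$ that equals $\iota$ on $G$ and takes 1-Lipschitz paths to $\beta$-Lipschitz paths.

*Proof.* The prescribed values of $f^\pm$ are $\beta$-Lipschitz on $W$ and on $I$ separately. For $x\in W$ and $e\in I$, Lemma 6 gives
$$D(F(j^\pm x),z)\le\max\{0,\ \Pi/2+|x|-\kappa h(x)\}\le\beta|x-e|.$$
The extension theorem now provides $f^\pm$.

The rules for $f$ agree on $I$ and on $\{x_2=0\}$. They give $f=\iota$ on $G$, because $F$ fixes the lifts of $G$.

Triangulate $Z\cap\{x_2\le0\}$ with $s$ as a vertex, allowing segments as cells. Then $f$ is $\beta$-Lipschitz on every cell and on each of $U^\pm$. These finitely many closed sets cover $Z$. Splitting a path at its successive last exits from these sets proves the final assertion. ∎

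### C. Capture above the critical ratio

**Theorem 4 (Exact critical ratio).** For one convex obstacle in a convex game region,
$$\boxed{\ \alpha^\star=1+\Pi/A.\ }$$
Above this value, one pursuer forces capture in bounded time from every certified state, for every $r\ge0$. Below it, some shadow state is a stalemate for all sufficiently small $r$.

*Proof.* The lower bound follows from Theorem 2 and Lemma 4. By (7) and Lemma 3, it remains to force capture from a shadow state when $\alpha>\beta$.

Let $V=\pi_K(E)$. This point moves in $Z$ with speed at most one, and it equals $E$ whenever $E\in G$. The pursuer uses four stages, each of bounded duration. Its positions in the first two stages are projected from $Y$.

*Stage 1.* Interpolate from $\iota\pi(E)$ to $f(V)$ by Lemmas 1 and 7. Whenever $E\in G$, both points equal $\iota(E)$, so the evader cannot enter.

*Stage 2.* This stage establishes
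$$d(P,V)\le\kappa h(V).\tag{12}$$
If $V$ lies in $\{x_2\le0\}$ at the end of Stage 1, this already holds by (11).

Otherwise choose a sign with $V\in U^\pm$. Interpolate from $f^\pm(V)$ to $F(j^\pm V)$, and stop early if $V$ reaches $W$. Until then both points are defined, since $V$ cannot leave $U$ without meeting $W$. Until then the evader is also outside $G$, since $G\cap U\subset W$. The two points coincide on $W$. Hence the stage ends with the pursuer at $F(j^\pm V)$ in either case, and (11) gives (12).

*Stage 3.* Chase $V$ by Lemma 2. Since $\kappa<\alpha-1$, the pursuer meets $V$ no later than the first visit of $V$ to $G$. The evader does not enter meanwhile.

*Stage 4.* Interpolate linearly in $\Omega$ from $V$ to $E$. If $E\in K$, the two points coincide and capture occurs. Otherwise the segment $VE$ misses $\operatorname{int}K\supset O$, so the motion is admissible. The stage ends in capture. ∎

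**Remark 1.** The proof gives $1+\Pi/A\le\alpha^\star\le1+\Pi/(2m)$. With (7), this shows $A=2m$. Thus the critical ratio is determined by the perimeter and the largest ESP distance from $\partial O$ to the goal.

## VI. Multiplayer Games

### A. Matched teams

**Theorem 5 (Capturing all matched evaders).**

1. Suppose every pursuer is faster than every evader, and the evaders are matched to disjoint coalitions in certified states. All evaders can be captured, with none entering, if there is an unmatched pursuer, a coalition with at least two members, or a matched pair with $\alpha\ge3$ or $\alpha>\alpha^\star$.
2. For every $N$, $r\ge0$ and common ratio $1<\alpha<3$, there is a game with $N$ rectangular obstacles and $N$ pairs in shadow states in which the evaders can prevent every capture until one of them has entered.

*Proof.* For 1), apply Lemma 3 to all coalitions and keep one pursuer at the projection of each remaining evader. Some pursuer is then free, or becomes free by Theorem 1. It captures the remaining evaders one at a time by Lemma 2.

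For 2), choose $w$ with $(3-\alpha)w/4>r$. Place $N$ copies of the configuration in Corollary 1 along one edge of a rectangular goal, with centers $20w$ apart. Each evader mirrors its own pursuer and ignores the other obstacles, which only restrict that pursuer. By (6), until the first entry each pursuer stays within $7w$ of its own center and does not capture its own evader. It is too far away to capture any other evader. ∎

### B. Reusing one pursuer

The initial MOCG bound credits each pursuer with at most one evader. One may expect a better guarantee when the evaders start at very different distances. The next theorem shows when this holds for all obstacles.

**Definition 4 (Staggered state).** Let $E_1,\dots,E_N$ have speed one, and put $h_j=h(E_j(0))>0$. A state with one pursuer is *$q$-staggered* if $P(0)\in G$, $|P(0)-\pi(E_j(0))|\le h_j$ for all $j$, and $h_{j+1}\ge qh_j$ for $j<N$.

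**Theorem 6 (All evaders or only one).** Let $r\ge0$.

1. If $\alpha\ge3$, then in every environment the pursuer captures all $N$ evaders from every 18-staggered state, with none entering.
2. If $1<\alpha<3$, then for every $N$ and $q>1$ there is a $q$-staggered state among $N$ rectangular obstacles from which at least $N-1$ evaders enter against every pursuit strategy. In this state $P(0)=\pi(E_j(0))$ for all $j$.

*Proof.* For 1), we show by induction that $E_j$ is captured by time $3h_j$. The preceding evaders have been captured by a time $T\le h_j/6$, with $T=0$ for $j=1$. The pursuer returns to $P(0)$ by time $2T$, when $\pi(E_j)$ is at distance at most $h_j+2T$. By Lemma 2, it meets $\pi(E_j)$ by time $3T+h_j/2\le h_j$.

At that time $E_j$ has not entered and $h(E_j)\le2h_j$. The proof of Theorem 1 gives capture by time $3h_j$. No later evader can reach $G$ before time $18h_j$.

For 2), take $\varepsilon$ as in Corollary 1. Choose $w_1$ with $(3-\alpha)w_1/4>r$, and put $w_{j+1}=\max\{2q,4/\varepsilon\}w_j$. Place the obstacles $O_{w_1},\dots,O_{w_N}$ above a sufficiently wide rectangular goal in a convex game region. Their arches are disjoint and obstacle-free. Start with $P=(0,0)$ and $E_j=(0,2\varepsilon w_j)$. Since $w_j\le h_j\le2w_j$, this state is $q$-staggered.

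At each time, the remaining evader with the largest index runs along its arch to the goal. Every other remaining evader uses the mirror strategy for its own obstacle. Mirroring evaders are never captured, so all evaders enter unless a running evader is captured.

Suppose the first captured evader is $E_j$. Those with larger indices have entered. For $i<j$, the arch of $E_j$ is at distance at least $2\varepsilon w_j\ge8w_i$ from the origin. Since $r<w_i$, at the capture we have $|P|>7w_i$. By (6), $E_i$ has already entered. Hence all other $N-1$ evaders enter. ∎

In part 2), the initial MOCG bound equals one. It is therefore optimal for these games, and no reassignment rule can guarantee an increase.

## VII. Examples

Consider one rectangular obstacle of width $w$ and height $b$ in a convex game region. Let it stand at gap $a$ above a parallel goal edge that extends past both of its sides. The boundary point farthest from the goal is the midpoint of the top side, with $m=w/2+a+b$. Theorem 4 and Remark 1 give
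$$\alpha^\star=1+\frac{2(w+b)}{w+2a+2b}.$$

| Obstacle | $(w,b,a)$ | $\alpha^\star$ |
|---|---|---|
| Distant square | $(1,1,10)$ | $27/23\approx1.17$ |
| Nearby square | $(1,1,1)$ | $9/5=1.80$ |
| Wall | $(10,1,1)$ | $18/7\approx2.57$ |
| Long wall | $(100,1,1)$ | $153/52\approx2.94$ |

Stalemates thus occur with ordinary shapes. Under point capture, a unit square at unit distance from the goal already holds off a pursuer that is 75% faster than the evader.

## VIII. Conclusion

Under non-anticipative strategies, the close-to-goal guarantees of [1] for one pursuer can be strengthened to capture in all environments exactly when $\alpha\ge3$. For point capture with one convex obstacle in a convex game region, the critical ratio is $1+\Pi/A$. The constant 3 also decides whether one pursuer can always be reused against sufficiently staggered evaders.

We have not determined the outcome at $\alpha=\alpha^\star$, or the exact critical ratio of a given environment with several obstacles. Our capture strategies use a clock and the evader's observed motion, and we do not claim that memoryless feedback attains the same bounds.
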